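# The logarithm in the sample complexity of randomized stabilization: a parity law for interval plants

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed family of plants, statistical learning theory guarantees that $O(k\log k)$ random plants suffice to estimate the probability of instability simultaneously for all controllers of order $k$. This paper determines when the logarithm is needed for stable, strictly proper, scalar interval plants with a fixed numerator and independent, uniformly distributed uncertain denominator coefficients. At any fixed accuracy and confidence, the sample complexity is $\Theta(k\log k)$ if the two lowest or the two highest uncertain powers of $s$ have the same parity, and $\Theta(k)$ otherwise. Both cases occur for second-order plants. Consequently, Vidyasagar's bounds on the VC-dimension and P-dimension have the correct order in $k$. On the other hand, there are families with VC-dimension $\Theta(k\log k)$ for which $O(k)$ samples suffice under every fixed distribution with a density.

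*Keywords:* Robust control; Randomized algorithms; Sample complexity; VC-dimension; Interval plants

## 1. Introduction

A randomized design method replaces the average performance of a controller by its average over finitely many random plants. Vidyasagar (2001) justified this replacement by bounding the VC-dimension of the stabilization problem, and the P-dimension of the weighted $H_2$ and $H_\infty$ problems. Each bound is essentially the number of controller parameters times the logarithm of the closed-loop order. For a fixed plant family and controllers of order $k$, this gives $O(k\log k)$ samples. That paper regards its sample sizes as conservative, and asks whether estimates that exploit smoothness could reduce them.

Later work has gone in three directions.

1. The dimension bounds were extended to matrix problems by Vidyasagar and Blondel (2001), and to matrix inequalities by Chamanbaz et al. (2014). These bounds also contain a logarithm of the problem size.
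2. Alamo, Tempo, and Camacho (2009) improved the sample sizes obtained from a given VC-dimension, and Koltchinskii et al. (2000) introduced data-dependent stopping rules.
3. Calafiore and Campi (2006) obtained sample sizes linear in the number of parameters for solutions of convex programs. Fixed-order stabilization is not convex.

To our knowledge, none of this work decides whether the logarithm of the controller order is necessary.

This paper settles the question for stable interval plants with a fixed numerator. The answer can be seen in the mass–spring–damper

$$G(s)=\frac1{a_2s^2+a_1s+a_0},$$

with each uncertain coefficient uniformly distributed on a positive interval. At fixed accuracy and confidence, the number of samples required is as follows.

| Uncertain coefficients | Sample complexity |
|---|---|
| any one coefficient | $\Theta(k)$ |
| damping and one other | $\Theta(k)$ |
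| mass and stiffness | $\Theta(k\log k)$ |
| all three | $\Theta(k)$ |

Thus an additional uncertain parameter can *lower* the order of growth. The VC-dimension cannot detect this, since it is $\Theta(k\log k)$ in both of the last two rows.

The lower bound uses resonators to destabilize thin slabs of plants that contain no sample. The observation that unions of $k$ simple sets can gain a factor $\log k$ is due to Eisenstat and Angluin (2007); see Csikós, Kupavskii, and Mustafa (2018) for half-spaces. Here the points are random, and the union must be produced by one transfer function.

The upper bound is the harder part. It rests on a geometric property of rational functions: a Nyquist plot of degree $d$ splits into $O(d)$ arcs, each bordered by discs of comparable size that lie in the image of the right half-plane. Lee and Makarov (2016) proved linear bounds of a topological kind for the related class of quadrature domains. The statement needed here is metric, and its proof is different.

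## 2. Problem formulation and main result

An *interval plant* is a family

$$G(x,s)=\frac{b(s)}{a_x(s)},\qquad a_x(s)=a_*(s)+\sum_{\nu=1}^N x_\nu s^{i_\nu},\qquad x\in X. \tag{2.1}$$

Here $a_*$ and $b\ne0$ are fixed real polynomials, $0\le i_1<\dots<i_N\le n$, and $X$ is a product of $N\ge1$ nondegenerate compact intervals. Every $a_x$ is assumed to have degree $n>\deg b$. The family is *stable* if every $a_x$ is Hurwitz, in which case its coefficients may be taken positive.

Let $\mathcal K_k$ be the set of proper real rational functions of degree at most $k$. For $K=n_K/d_K$ in lowest terms, define

$$U(K):=\{x\in X:\ a_xd_K+bn_K\text{ is not Hurwitz}\},\qquad \mathcal G_k:=\{U(K):K\in\mathcal K_k\}.$$

Given a probability measure $P$ on $X$, let $f(K):=P(U(K))$. Let $\hat f(K)$ be the fraction of $m$ i.i.d. samples that fall in $U(K)$, and put

$$q(m,\varepsilon;\mathcal G_k):=P^m\Big\{\sup_{K\in\mathcal K_k}|\hat f(K)-f(K)|>\varepsilon\Big\}.$$

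The *sample complexity* $m_0(k;\varepsilon,\delta)$ is the least integer such that $q(m,\varepsilon;\mathcal G_k)\le\delta$ for all $m\ge m_0$.

**Definition 1.** The family (2.1) is *aligned* if $N\ge2$ and at least one of $i_2-i_1$ and $i_N-i_{N-1}$ is even.

**Theorem 1.** *Fix a stable interval plant and $\varepsilon,\delta\in(0,1)$, and let $P$ be uniform on $X$. As $k\to\infty$,*

$$m_0(k;\varepsilon,\delta)=\begin{cases}\Theta(k\ln k)&\text{if the family is aligned,}\\ \Theta(k)&\text{otherwise.}\end{cases}$$

**Remarks.** The implied constants depend on the family, on $\varepsilon$ and on $\delta$. The linear upper bound holds without stability and for every $P$ with a density. The proof is completed in Section 7.

We write $j=\sqrt{-1}$, and $\theta D$ for the concentric dilate of a disc or cube $D$ by the factor $\theta$. We also put

$$\phi_x(s):=\sum_\nu x_\nu s^{i_\nu-i_1},\qquad \tilde\phi_x(s):=\sum_\nu x_\nu s^{i_N-i_\nu}. \tag{2.2}$$

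If $N\ge2$, then $\phi_x(s)=x_1+x_2s^p+O(s^{p+1})$, where $p:=i_2-i_1$.

## 3. Some known results

Besides the classical theorems of Hurwitz, Picard, Koebe and Brouwer, the following facts are used.

**(F1)** If a collection $\mathcal A$ has VC-dimension at most $d$, and $m\ge d\ge1$, then for every $P$,
$$q(m,\varepsilon;\mathcal A)\le4(2em/d)^d\exp(-m\varepsilon^2/8).$$
This is due to Vapnik and Chervonenkis (1971); see Vidyasagar (2001, Theorem 1).

**(F2)** $\text{VC-dim}(\mathcal G_k)\le(4k+2)\lg[4e(n+k)^2]$. This is Vidyasagar (2001, Theorem 4), with the $2k+1$ controller coefficients as parameters.

**(F3)** The positivity sets of a $d$-dimensional space of functions have VC-dimension at most $d$ (Dudley, 1978). By the lemma of Sauer (1972), a union of at most $e^d$ collections, each of VC-dimension at most $d$, has VC-dimension $O(d)$.

**(F4)** On any domain, the holomorphic functions $h$ for which $h$ omits $0$ and $h'$ omits $-1$ form a normal family (Miranda, 1935). By Hurwitz's theorem, each limit is identically $0$, identically $\infty$, or holomorphic and zero-free.

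## 4. Controllers that overfit the sample

In this section the plant family is stable and $P$ is uniform. We construct controllers that stabilize every sampled plant and few others.

### 4.1. Resonators and slabs

**Lemma 1.** *Suppose a stable controller $K$ stabilizes a finite set $X_0\subset X$. Let $\omega>0$ with $b(j\omega)\neq0$, and put $z_0:=-(bK)(j\omega)$. Let $D$ be an open disc with $z_0\in\partial D$ and $a_x(j\omega)\notin\bar D$ for all $x\in X_0$. Let $z\in\partial D\setminus\{z_0\}$. Then there are stable controllers $K_\tau$, of order at most two more than that of $K$, such that as $\tau\downarrow0$:*

1. *$K_\tau$ eventually stabilizes $X_0$.*
2. *If $a_x(j\omega)\in D$, or if $x$ has a closed-loop pole in $\operatorname{Re}s>0$ under $K$, then $x$ eventually has such a pole under $K_\tau$.*
3. *$-(bK_\tau)(j\omega)\to z$, and $K_\tau\to K$ at every other positive frequency.*

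**Proof.** Let $[z_0,z_0-\alpha]$ be a diameter of $D$, and write $z=z_0-\alpha/(1+jt)$ with $t$ real. Obtain $K_\tau$ by adding to $K$ the term

$$\frac{\tau\alpha/b(j\omega)}{s-j\omega+\tau(1+jt)}$$

and the term with conjugate coefficients. Statement 3 is immediate.

The characteristic polynomial tends to $s^2+\omega^2$ times the old one, with no change of degree. It therefore remains to locate the root near $j\omega$. With $s=j\omega+\tau\zeta$,

$$(a_x+bK_\tau)(s)\to a_x(j\omega)-z_0+\frac{\alpha}{\zeta+1+jt}.$$

The zero of the limit has real part $-1-\operatorname{Re}[\alpha/(a_x(j\omega)-z_0)]$. This is positive for $a_x(j\omega)\in D$ and negative for $a_x(j\omega)\notin\bar D$. □

A *slab of frequency $\omega$* is a set $\{x\in X:\operatorname{Re}\phi_x(j\omega)\in Y\}$, where $Y$ is a bounded interval.

**Lemma 2.** *There are $\bar\omega,C>0$, depending only on the plant family, with the following property. Let $S_1,\dots,S_r$ be slabs of frequencies $\omega_i\in(0,\bar\omega)$ that miss a finite set $X_0$. Let $h>0$ satisfy $|\operatorname{Im}\phi_x(j\omega_i)|\le h$ for all $x\in X$ and all $i$. Then some stable $K\in\mathcal K_{4r}$ stabilizes $X_0$ and has*
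$$f(K)\ge P\Big(\bigcup_i S_i\Big)-Crh.$$

**Proof.** The density of $\operatorname{Re}\phi_x(j\omega)$ is bounded uniformly in $\omega$, because $x_1$ enters with coefficient one. We may therefore discard slabs with $|Y_i|\le6h$.

For each remaining slab, take the disc concentric with $Y_i$ of radius $|Y_i|/2-h>2h$. Let $D_i$ be its image under $w\mapsto a_*(j\omega_i)+(j\omega_i)^{i_1}w$. Then $\bar D_i$ contains no $a_x(j\omega_i)$ with $x\in X_0$. Also $a_x(j\omega_i)\in D_i$ for all $x\in S_i$ outside a set of probability $O(h)$.

For small $\omega_i$, the value set $\{a_x(j\omega_i):x\in X\}$ lies in the open first quadrant. It also lies in the image of the strip $|\operatorname{Im}w|\le h$. This image is parallel to a coordinate axis, and $D_i$ protrudes from it on both sides. Hence there is an open half-plane $H_i$ that contains $0$, meets $\partial D_i$, and has closure disjoint from the value set. These conditions persist under small changes of $\omega_i$. So, with arbitrarily small loss of probability, we may assume that the frequencies are distinct and that $b(j\omega_i)\ne0$.

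Start from $K=0$ and treat the frequencies in turn. By statement 3 of Lemma 1, we can arrange that $-(bK)(j\omega_i)$ is still in $H_i$ when $\omega_i$ is reached. Any two points of an open half-plane lie on the boundary of a closed disc contained in it. One application of Lemma 1 therefore moves $-(bK)(j\omega_i)$ arbitrarily close to $\partial D_i$. A second application uses a correspondingly small translate of $D_i$. By statement 2 and Fatou's lemma, the probability lost at each step can be made arbitrarily small. □

At high frequencies, $a_x(j/\omega)$ is the image of $\overline{\tilde\phi_x(j\omega)}$ under a similarity that preserves the set of coordinate directions. For small $\omega$, this value set again lies in an open quadrant. Hence Lemma 2 also holds with $\tilde\phi$ in place of $\phi$.

### 4.2. Lower bounds

**Theorem 2.** *Suppose the interval plant is stable and $P$ is uniform.*

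*(i) If $k\ge4(m+1)$, then for every sample and every $\varepsilon<1$, some stable $K\in\mathcal K_k$ has $\hat f(K)=0$ and $f(K)>\varepsilon$.*

*(ii) Suppose the family is aligned. Fix $t>0$ and $\varepsilon<1-e^{-t/(16n)}$, and let $k\ge tm/\ln m$. With probability tending to one as $m\to\infty$, some stable $K\in\mathcal K_k$ has $\hat f(K)=0$ and $f(K)>\varepsilon$.*

**Proof.** (i) The sampled values of $x_1$ leave at most $m+1$ gaps. Shrink each gap slightly, and apply Lemma 2 at a frequency tending to zero.

(ii) By the observation following Lemma 2, we may assume that $p$ is even, so that $2\le p\le n$. Put

$$\Omega:=m^{-1/(p+1)},\qquad M:=\lceil\Omega^{-1/2}\rceil,\qquad \Delta:=\frac{\ln m}{4nm}.$$

Use the $M$ frequencies defined by $\omega_i^p=i\Omega^p/M$, $1\le i\le M$. At these frequencies $\operatorname{Im}\phi_x=O(1/m)$ and $\operatorname{Re}\phi_x=x_1+o(1)$.

For each frequency, partition $X$ into slabs whose intervals have length $\Delta$ times the length of the range of $x_1$. Every slab has probability at most $\Delta$. Outside a set of $x$ of probability $o(1)$, all $M$ slabs containing $x$ have probability exactly $\Delta$.

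Let $S,S'$ have different frequencies. When $x_3,\dots,x_N$ are fixed, their intersection lies in a parallelogram of area $O(\Delta^2M/\Omega^p)$. Thus

$$mP(S\cap S')=O(M\Omega\ln^2m)=o(1). \tag{4.1}$$

Let $\xi_S:=(1-P(S))^{-m}$ if $S$ contains no sample, and $\xi_S:=0$ otherwise. Then

$$E\xi_S=1,\qquad E\xi_S^2=O(m^{1/(4n)})=o(M),$$

and, by (4.1),

$$E\xi_S\xi_{S'}\le(1+2P(S\cap S'))^m=1+o(1).$$

Consequently $F(x):=M^{-1}\sum_{S\ni x}\xi_S$ has mean one and variance $o(1)$, uniformly in $x$. Hence $\int|F-1|\,dP\to0$ in probability.

Given the sample, draw $r:=\lfloor tm/(4\ln m)\rfloor$ slabs independently, choosing $S$ with probability $\xi_SP(S)/(M\int F\,dP)$. Only slabs containing no sample can be drawn. Outside the exceptional set above, each draw covers $x$ with probability $\Delta F(x)/\int F\,dP$. The expected uncovered probability is therefore at most

$$o(1)+\int\exp\Big(-\frac{r\Delta F}{\int F\,dP}\Big)dP.$$

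This tends to $e^{-t/(16n)}$ in probability. Choose an outcome that does at least as well as the expectation, and apply Lemma 2. The loss there is $O(r/m)=o(1)$. □

## 5. Discs along a Nyquist plot

In this section we prove the geometric fact behind the upper bound. It expresses that long thin parts of the image of a half-plane require high degree.

**Theorem 3.** *For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let $R$ be rational of degree $d\ge1$. One can remove at most $Cd$ points from $\mathbb R$ so that $R'(j\omega)\ne0,\infty$ elsewhere, and so that the following holds on every nondegenerate compact interval $J$ avoiding the removed points. Put*

$$\lambda:=\int_J|R'(j\omega)|\,d\omega,\qquad \mu:=\min_J|R'(j\omega)|.$$

*For each $\omega\in J$ there are an open disc $D$, of radius in $[c\lambda,\lambda]$, and a holomorphic map $\Psi:D\to\{\operatorname{Re}s>0\}$ such that*

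$$R(j\omega)\in(1+\eta)D,\qquad R\circ\Psi=\mathrm{id},\qquad|\Psi-j\omega|\le C\lambda/\mu. \tag{5.1}$$

**Remarks.** Nothing is assumed about the poles or coefficients of $R$. The division into short pieces and long annuli used below is a familiar device; compare Binyamini and Novikov (2019).

**Proof.** The affine case is trivial, so assume $R''\not\equiv0$ and put $g:=R'/R''$. Neither $g'$ nor $g'+1$ vanishes identically, since $R$ would then be an exponential or a logarithm.

Let $Z$ be the set of finite zeros and poles of $g$, $g'$ and $g'+1$. It has $O(d)$ points and contains the zeros and poles of $R'$. Define

$$\rho(\omega):=\operatorname{dist}(j\omega,Z),\qquad\sigma:=\min\{\rho,|g(j\omega)|\},\qquad L:=\sigma|R'(j\omega)|.$$

Applying (F4) to the functions $g(j\omega+rz)/r$ on the unit disc, with $r=\sigma$ and $r=\rho$, gives two facts.

(a) There is an absolute $c_0>0$ such that $|g|\ge c_0\sigma$ on $|s-j\omega|\le\sigma/2$.

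(b) For each $\tau\in(0,1)$ there is $T(\tau)\ge1/\tau$ such that, if $|g(j\omega)|\le\rho/T(\tau)$, then $|g'|\le\tau$ on $|s-j\omega|\le\rho/2$.

Constants are chosen in the following order: $\theta:=\eta/10$; a small $\tau\le\theta/3$; $T:=T(\tau)$; $T':=T(1/(8T))$; and a large $A$. All depend only on $\eta$.

*Step 1: tangent discs.* By (a), for $|z|\le1/2$,

$$R(j\omega+\sigma z)=R(j\omega)+\sigma R'(j\omega)\,(z+O(|z|^2)),$$

with an absolute constant. Let $r\le c_1L$, where $c_1=c_1(\eta)$ is small. Consider the disc of radius $r$ centred at $R+(1+\eta/2)rR'/|R'|$, evaluated at $j\omega$. It carries an inverse branch into the right half-plane, with $|\Psi-j\omega|\le4r/|R'(j\omega)|$. Thus the conclusion holds at any $\omega$ where $L(\omega)/\lambda$ is bounded below in terms of $\eta$.

Call $J$ *short* if $|J|/\min_J\sigma$ is bounded above in terms of $\eta$. Since $|R''/R'|\le1/\sigma$, the modulus $|R'|$ varies by a bounded factor on a short interval. So the conclusion holds on short intervals.

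*Step 2: the cuts.* Cut at the points of $Z$ on the axis. With $O(d)$ further cuts, arrange the following on each interval.

- One point $z_0\in Z$ is nearest throughout, and $t:=|\omega-\operatorname{Im}z_0|$ does not vanish.
- Each of $\arg R'(j\omega)$ and $\arg g(j\omega)$ varies by at most $1/10$.
- The function $|g'(j\omega)|-1/(4T)$ does not change sign.

The first condition uses the convexity of Voronoi cells. The other two require cuts at zeros of real polynomials of degree $O(d)$.

Put $\bar\rho:=t+|\operatorname{Re}z_0|$. This function has slope $\pm1$, and $\rho\le\bar\rho\le2\rho$. On an interval where $|g'|\le1/(4T)$, both $|g|-\bar\rho/(2T)$ and $|g|-A\bar\rho$ are strictly monotone. Cut at their zeros.

The part of such an interval where $\bar\rho/(2T)\le|g|\le A\bar\rho$ is short. Indeed, if $\bar\rho$ ranges from $\rho_1$ to $\rho_2$ there, then $\rho_2/(2T)\le A\rho_1+\rho_2/(4T)$. So $\rho_2\le4AT\rho_1$, while $\sigma\ge\rho_1/(2T)$.

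Call an interval *exponential* if $|g|\le\bar\rho/(2T)$ on it. On every interval not yet classified,

$$|g|\ge A\rho\quad\text{or}\quad|g'|\ge1/(4T). \tag{5.2}$$

By (b), $\sigma\ge\rho/T'$ on these intervals.

Call $\omega$ a *neck point* if $|\operatorname{Re}z_0|\le\rho/A$ and the part of $Z$ within $A\rho$ of $j\omega$ has diameter at most $\rho/A$. We claim that the other points can be covered by $O(A^3d)$ intervals, each of length at most the minimum of $\rho$ on it.

To see this, order $Z$ by repeatedly choosing a point farthest from those already chosen (Gonzalez, 1985). Let $r_z$ be the distance from $z$ to its predecessors, with $r_z=\infty$ for the first point. Every point of $Z$ is within $\rho/(4A)$ of a point with $r_z>\rho/(4A)$. If the diameter condition fails, two distinct points of the latter kind lie within $2A\rho$ of $j\omega$. The later one satisfies $\rho/(4A)<r_z\le4A\rho$. If the first condition fails, then $\rho/A<|\operatorname{Re}z_0|\le\rho$.

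In either case, one of at most $2|Z|$ fixed pairs $(z,r)$ satisfies

$$|j\omega-z|\le8A^2r,\qquad\rho(\omega)\ge r/(4A).$$

For each pair, tile the range given by the first inequality with intervals of length $r/(8A)$. Keep the tiles on which the second inequality holds somewhere. Since $\rho$ is 1-Lipschitz, this proves the claim.

Cut at the ends of these tiles. Each interval is now short, or exponential, or a *neck*, meaning that it consists of neck points and satisfies (5.2).

*Step 3: a sufficient condition.* For the last two types we construct a function $\Gamma$ on $J$ such that, with $w_0(\omega):=R(j\omega)-\Gamma(\omega)$, the following hold.

1. $|\Gamma|\le T'L$ and $|dw_0/d\omega|\le\tau|R'(j\omega)|$.
2. Suppose $\min_J|\Gamma|<\theta\max_J|\Gamma|$. Then, at each $\omega\in J$, some disc of radius $(\frac12-\theta)|\Gamma|$, centred at distance $\frac12|\Gamma|$ from $w_0$, carries an inverse branch into the right half-plane. This branch satisfies $|\Psi-j\omega|\le C_1(\eta)|\Gamma/R'(j\omega)|$.

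These properties suffice. Let $B:=\max_J|\Gamma|$. The arc $R(jJ)$ turns by at most $1/10$, so its chord has length at least $0.99\lambda$. Property 1 then gives $\lambda\le3B$. At a point with $|\Gamma(\omega)|\ge\theta B$, Step 1 applies.

If instead $|\Gamma(\omega)|<\theta B$, then $(1-\theta)B\le(1+\tau)\lambda$, so $B\le2\lambda$. Take the disc of property 2 at a point where $|\Gamma|=B$. Its radius lies in $[\lambda/12,\lambda]$. The distance from its centre to $R(j\omega)$ is at most

$$\tfrac12B+\theta B+\tau\lambda\le(\tfrac12+2\theta)B<(1+\eta)(\tfrac12-\theta)B.$$

Since $|J|\le\lambda/\mu$, all of (5.1) follows.

*Step 4: exponential intervals.* Take $\Gamma:=gR'$. Then $|\Gamma|=L$ and $d\Gamma/ds=(1+g')R'$, so (b) gives property 1. It also shows that

$$\frac{R(j\omega+g(j\omega)z)-w_0}{\Gamma}\to e^z\quad\text{as }\tau\to0,$$

uniformly on compact sets and uniformly in $R$ and $\omega$. In the variable $z$, the imaginary $s$-axis is the line through $0$ with direction $j/g$.

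Under the hypothesis of property 2, $\int_Jd\omega/|g|\ge(\ln10)/(1+\tau)>2$. But $\operatorname{Im}\int_J(j/g)\,d\omega$ is the change in $\arg R'$, so its modulus is at most $1/10$. Since $\arg g$ varies by at most $1/10$, it follows that $|\sin\arg(j/g)|\le0.15$ throughout $J$.

The right half-plane therefore contains a fixed neighbourhood of the rectangle

$$\ln\theta\le\operatorname{Re}z\le0,\qquad|\operatorname{Im}z-y|\le\pi/2,$$

for one of the two values $y=\pm(2+\ln(1/\theta))$. The exponential is injective near this rectangle. The image of the rectangle contains the closed disc with centre $e^{jy}/2$ and radius $\frac12-\theta$. For small $\tau$, property 2 follows.

*Step 5: necks.* Put $s_0:=j\operatorname{Im}z_0$ and $s=s_0+tz$, so that $j\omega$ corresponds to $z_1=\pm j$. Consider any sequence of rational functions and neck points satisfying (5.2), with $A\to\infty$. The rescaled set $Z$ leaves every compact subset of $\mathbb C\setminus\{0\}$. By (F4), a subsequence of $g(s_0+tz)/t$ converges there to a limit $h$ with $|h(z_1)|\ge1/T'$.

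If $h\not\equiv\infty$, then $h$ is zero-free, and $h'(z_1)\ne0$ by (5.2). By Hurwitz's theorem, $h'$ is constant or omits $0$ and $-1$. By Picard's theorem applied to $h'\circ\exp$, it is constant. So $h$ is a nonzero multiple of $z$.

In either case, $(s-s_0)/g(s)$ tends to a constant of modulus at most $T'$. This constant is an integer $l-1$, because $(2\pi j)^{-1}\oint ds/g$ is a winding number of $R'$. Hence $R'(s)/R'(j\omega)\to(z/z_1)^{l-1}$. Since $\oint R'\,ds=0$, we have $l\ne0$. This is the point at which long thin strips are excluded.

It follows that, for large $A$, these approximations hold at every neck point, to any prescribed accuracy on any prescribed compact set. By continuity, $l$ is constant on $J$. Take $\Gamma:=(s-s_0)R'/l$, evaluated at $j\omega$. Property 1 holds, and $(R(s)-w_0)/\Gamma$ is close to $(z/z_1)^l$.

This power maps the sector $|\arg z|<\pi/(2|l|)$ injectively onto a half-plane with $0$ on its boundary. That half-plane contains a closed disc of radius $\frac12-\theta$ centred at distance $\frac12$ from $0$. Only finitely many values of $l$ occur, so property 2 follows for large $A$. □

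## 6. Removing the logarithm

In this section each set $U(K)$ is enclosed between two nearly equal sets, taken from a collection whose VC-dimension is linear in $k$.

**Theorem 4.** *Suppose the interval plant is not aligned and $P$ has a density. For each $\varepsilon>0$ there is a constant $C$ with the following property. For every $k\ge1$ there is a collection $\mathcal C$ with $\text{VC-dim}(\mathcal C)\le Ck$, such that every $K\in\mathcal K_k$ admits $U^-,U^+\in\mathcal C$ with*

$$U^-\subseteq U(K)\subseteq U^+,\qquad P(U^+\setminus U^-)\le\varepsilon.$$

**Remarks.** The proof describes the Nyquist plot by a code of $O(k)$ bits. Apart from a set of small probability, the plants that pass close to the plot are shown to be unstable. For the remaining plants, the number of unstable poles belongs to a space of functions of dimension $O(k)$. The proof occupies the rest of this section.

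### 6.1. Normalization

By absolute continuity it suffices to treat the uniform measure. Include $X$ in $\mathcal C$, and assume $U(K)\ne X$. Put

$$R:=-(a_*+bK)/s^{i_1}.$$

Its degree is at most $d:=k+n$. If $R=R_1/R_2$ in lowest terms, the characteristic polynomial is

$$\Pi\cdot(\phi_xR_2-R_1), \tag{6.1}$$

where $\Pi$ is a polynomial independent of $x$. Since $U(K)\ne X$, this polynomial is Hurwitz. The closed-loop poles in $\operatorname{Re}s\ge0$ are therefore the solutions there of $\phi_x(s)=R(s)$.

Suppose first that $N=1$. If $R$ is not even, then $R(j\omega)$ takes $O(d)$ real values, and stability can change only at these values of $x_1$. If $R$ is even, the solutions are symmetric about the origin, so $U(K)$ differs from $\emptyset$ or $X$ by at most one point. In both cases $U(K)$ is a union of $O(d)$ intervals, and the theorem follows.

Now let $N\ge2$. The substitution $s\mapsto1/s$ gives the equation $\tilde\phi_x=\tilde R$, where $\tilde R(s):=s^{i_N-i_1}R(1/s)$. Since the family is not aligned, the second exponent is odd in both $\phi$ and $\tilde\phi$. We describe a construction for $(\phi,R)$ on $|\omega|\le1$. The same construction is applied to $(\tilde\phi,\tilde R)$ to treat $|\omega|\ge1$.

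After changing the sign of $x_2$ if necessary,

$$\phi_x(j\omega)=x_1+j\omega^px_2+O(\omega^{p+1}),\qquad \phi_x'(s)=O(|s|^{p-1})\quad(|s|\le2). \tag{6.2}$$

A change in $x_1$ moves $\phi_x(j\omega)$ horizontally, and a change in $x_2$ moves it vertically. This is where parity is used.

From now on, constants in $O(\cdot)$ depend only on the plant family, while $C_\eta$ may also depend on $\eta$. Fix a small $\eta$. Since $\mathcal K_k$ increases with $k$, we may assume that $d$ is large in terms of $\eta$. Let $\omega_0$ be the largest power of two with $\omega_0^p\le\eta^4/d$. Fix an integer $W$ such that $|x_1|$, $|x_2|$, $|\phi_x(j\omega)|$ and $|\operatorname{Im}\phi_x(j\omega)|/\omega^p$ are less than $W-1$ for $x\in X$ and $0<\omega\le1$.

The *plot* is the curve $\omega\mapsto(\omega,R(j\omega))$ in $\mathbb R\times\mathbb C$. The *curve of $x$* is $\omega\mapsto(\omega,\phi_x(j\omega))$.

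### 6.2. Frequencies between $\omega_0$ and 1

On the octave $2^{-t-1}\le\omega\le2^{-t}$, rescale $s$ by $2^t$ and the value $w$ by $2^{tp}$. In these coordinates $\phi_x$ has derivative $O(1)$ on $|s|\le2$. All plant curves lie in the block

$$\tfrac12\le\omega\le1,\qquad|\operatorname{Re}w|\le2^{tp}W,\qquad|\operatorname{Im}w|\le W.$$

Let $c\le1\le C$ be the constants of Theorem 3, which is invariant under these rescalings. Put $\Lambda:=C/(c\eta)$.

Cut the plot at the points given by Theorem 3 and at the ends of the octaves. Cut also at the isolated solutions of $|R'(j\omega)|=\Lambda(2\omega)^{p-1}$, taken in the original coordinates. This gives at most $C_\eta d$ open arcs. Call an arc *steep* if the left side is at least the right side on it. After rescaling, $|R'|\ge\Lambda$ on steep arcs. The other arcs have total length $O(\Lambda)$ in each octave.

Tile the blocks with closed cubes of one dyadic side $\ell_0=\ell_0(\eta)\le\min\{c\eta,1/8\}$. There are at most $C_\eta\omega_0^{-p}\le C_\eta d$ of them. Given a cube $Q$ of side $\ell$, call an arc of the same octave *long for $Q$* if it is steep, meets the interior of $3Q$, and has length greater than $\ell/(c\eta)$ in the $w$-plane.

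Recursively split $Q$ into eight cubes whenever all three of the following hold:

- $Q$ meets the plot;
- $\ell>d^{-2/3}$;
- no arc is long for $Q$.

The cubes that are not split are called *leaves*.

**Lemma 3.** *At most $C_\eta d$ cubes are split.*

**Proof.** If $Q$ is split, the plot of its octave meets $Q$ and leaves $3Q$. It therefore has length at least $\ell$ in the interior of $3Q$. For fixed $\ell$, these interiors overlap at most 27 times.

In each octave, the number of cubes of side $\ell$ for which half of this length lies on nonsteep arcs is $O(\Lambda/\ell)$. The total over all sides and octaves is $O(\Lambda d^{2/3}\ln d)$.

For every other split cube, charge each steep arc $1/\ell$ times its length in the interior of $3Q$. The total charge from the cube is at least $1/2$. An arc of length $\lambda$ is charged only at sides $\ell\ge c\eta\lambda/2$, and it receives at most $27\lambda/\ell$ at each such side. The geometric sum is at most $108/(c\eta)$. There are at most $C_\eta d$ arcs. □

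Call a leaf *occupied* if it meets the plot. Let $E_1$ be the set of plants whose curves meet an occupied leaf.

**Lemma 4.** *One can give each occupied leaf one of $C_\eta$ labels, so that the labelled leaves determine a set $V_1\subseteq U(K)$ with $P(E_1\setminus V_1)=O(\eta)$.*

**Proof.** Let $\omega_Q$ be the central frequency of $Q$, and let $\pi_Q(x)$ be the rescaled value of $\phi_x(j\omega_Q)$. This is a linear function of $x$ whose distribution has density $O(1)$. If the curve of $x$ meets $Q$, then $\pi_Q(x)$ is within $O(\ell)$ of the $w$-coordinate of the centre of $Q$. Leaves with $\ell\le d^{-2/3}$ therefore contribute probability at most $C_\eta d^{-1/3}\le\eta$ in total.

Every other occupied leaf has a long arc. Apply Theorem 3 to a subarc of length $\ell/(c\eta)$ in the $w$-plane, at a point in $3Q$. This gives a disc $D$ of radius between $\ell/\eta$ and $\ell/(c\eta)\le1$. Its inverse branch satisfies $|\Psi-j\omega_Q|\le3\ell$. Hence, with $C_2=O(1)$,

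$$|\phi_x(\Psi(w))-\pi_Q(x)|\le C_2\ell\qquad(w\in D,\ x\in X).$$

Round the centre of $D$ to the grid of spacing $\ell$. Reduce its radius by between $(C_2+2)\ell$ and $(C_2+3)\ell$, to a multiple of $\ell$. The resulting disc $D_Q$ is the label, and it has at most $C_\eta$ possible values.

If $x\in X$ and $\pi_Q(x)\in D_Q$, then $\phi_x\circ\Psi$ maps the closed disc of radius $C_2\ell$ about $\pi_Q(x)$ into itself. A fixed point gives a solution of $\phi_x=R$ in the right half-plane. So, with $V:=\bigcup_Q\pi_Q^{-1}(D_Q)\subseteq\mathbb R^N$, we have $V_1:=V\cap X\subseteq U(K)$. On the other hand, a plant whose curve meets $Q$ satisfies $\pi_Q(x)\in(1+O(\eta))D_Q$.

It remains to bound the effect of these dilations. We reduce to one dimension, as in the Solyanik estimates of Hagelstein and Parissis (2014). A point of $(1+O(\eta))D_Q$ lies in the $(1+O(\eta))$-dilate of a horizontal or vertical chord of $D_Q$: use the direction in which its displacement from the centre is larger. By (6.2), this chord corresponds to an interval in $V$ of length $O(1)$, parallel to the $x_1$-axis or the $x_2$-axis.

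On any such line, the intervals whose dilates meet $X$ have a union of length $O(1)$. The dilate of each interval lies in the dilate of its component in this union. Dilation therefore adds length $O(\eta)$. Fubini's theorem completes the proof. □

### 6.3. Frequencies below $\omega_0$

We return to the original coordinates and write $R(j\omega)=v(\omega)+j\omega^pu(\omega)$ with $u,v$ real. Cover $[-W,W]$ by a grid of *columns* of width $\gamma:=\eta^2/d$ in $x_1$, and by a grid of *rows* of width $\eta$ in $x_2$. A *cell* consists of the $x\in X$ in one column and one row. Cells are convex, and there are at most $C_\eta d$ of them.

The *exceptional frequencies* are $0$, $\omega_0$, and the isolated points of $(0,\omega_0)$ at which $u$ is an endpoint of a row or $|v'|=|(\omega^pu)'|$. The *exceptional values* are the real parts of the following numbers, when finite:

- $R(j\omega)$ at the exceptional frequencies;
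- the critical values of $R$;
- $R(\infty)$.

A column is *bad* if its distance from an exceptional value is at most $2\gamma$. There are $O(d/\eta)$ exceptional values, so the bad columns have probability $O(\eta)$.

A cell outside the bad columns is *hit* if it contains an $x$ with $\phi_x(j\omega)=R(j\omega)$ for some $\omega\in[0,\omega_0]$. Let $E_0$ be the union of the bad columns and the hit cells. Let $V_0$ be the union of all cells contained in $U(K)$.

**Lemma 5.** $P(E_0\setminus V_0)=O(\eta)$.

**Proof.** Let $x$ and $\omega$ witness that a cell is hit. We show that, in this column, either all plants $y$ with $y_2\ge x_2+3\eta$ are unstable, or all those with $y_2\le x_2-3\eta$ are unstable. Consider the lowest witness of the first kind and the highest of the second. It follows that all but $O(1)$ hit cells in each column lie in $V_0$, which proves the lemma.

By (6.2), $|v(\omega)-x_1|<\gamma$, so $\omega$ is not exceptional. Also $|u(\omega)-x_2|<\eta$. Let $J\subseteq(0,\omega_0)$ be the maximal interval about $\omega$ on which $v$ is at distance less than $2\gamma$ from the column. It contains no exceptional frequency, so $u$ stays in one row and $R$ is bounded on $jJ$. Neither $0$ nor $\omega_0$ is an endpoint of $J$, since the column is not bad.

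Thus $v$ varies by at least $\gamma$ on $J$, while $\omega^pu=O(\eta^2\gamma)$. If $|v'|\le|(\omega^pu)'|$ held throughout $J$, then $\omega^pu$ would be monotone, because $R'\ne0$ there. This would contradict the two estimates just given. Hence

$$|v'|>|(\omega^pu)'|\quad\text{on }J, \tag{6.3}$$

and $v$ sweeps the whole column monotonically.

Take $y$ in the column with $|y_2-x_2|\ge3\eta$. Choose $\omega_*\in J$ with $v(\omega_*)=y_1$, and put $w_*:=R(j\omega_*)$. The number $y_2-u(\omega_*)$ has the sign of $y_2-x_2$ and modulus at least $\eta$.

The disc $|w-w_*|<\gamma$ contains no critical value, and it contains neither $R(0)$ nor $R(\infty)$. The inverse branch $\Psi$ with $\Psi(w_*)=j\omega_*$ is therefore univalent there and omits $0$ and $\infty$. Koebe's theorems give $|\Psi'(w_*)|\le4\omega_*/\gamma$ and, for $|w-w_*|\le\gamma/2$,

$$\Psi(w)-j\omega_*=\Psi'(w_*)(w-w_*)\big(1+O(|w-w_*|/\gamma)\big).$$

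Put $w_1:=y_1+j\omega_*^py_2$. On the disc $|w-w_1|\le\eta^{3/2}\omega_*^p$, we obtain $\Psi(w)-j\omega_*=O(\eta^2\omega_*)$. By (6.2),

$$\phi_y(\Psi(w))=w_1+O\big((\eta^2+\omega_0)\omega_*^p\big).$$

So $\phi_y\circ\Psi$ has a fixed point $w$ in this disc. The corresponding closed-loop pole is

$$\Psi(w)=j\omega_*-\frac{\omega_*^p\,(y_2-u(\omega_*))}{(v+j\omega^pu)'(\omega_*)}\,\big(1+O(\eta^{1/2})\big).$$

By (6.3), its real part has the sign of $-v'(\omega_*)(y_2-x_2)$. The sign of $v'$ is constant on $J$, which proves the assertion. □

### 6.4. Counting the unstable poles

Near each pole of $R$ on the axis, replace the plot by a finite path far outside the range of the plant curves. By (6.1), the choice of path affects the increment of $\arg(R-\phi_x)$ only by a constant independent of $x$.

Let $\mathcal F$ consist of the occupied leaves and, in each octave, the four closed half-spaces that bound the block from outside in the $w$-directions, restricted to that octave. These convex polyhedra cover the plot over $[\omega_0,1]$. Each leaf touches $O(1)$ leaves whose side in the original $w$-coordinate is at least its own. Hence $\mathcal F$ has at most $C_\eta d$ intersecting pairs.

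The *code* of $K$ records the following data, for both $(\phi,R)$ and $(\tilde\phi,\tilde R)$:

- the subdivision, the occupied leaves and their labels;
- the bad columns, the hit cells and the cells of $V_0$;
- a member of $\mathcal F$ containing the plot at each of the frequencies $\omega_0$ and $1$;
- the column containing the real part of the plot at $\omega_0$, if there is one.

By Lemma 3 there are at most $e^{C_\eta d}$ codes. Let $E$ be the union of the sets $E_0,E_1$ from both constructions, and let $V$ now denote the union of the sets $V_0,V_1$. Both are determined by the code. By Lemmas 4 and 5,

$$V\subseteq U(K),\qquad P(E\setminus V)=O(\eta). \tag{6.4}$$

For $x\notin E$ there is no closed-loop pole on the imaginary axis. Let $\nu_K(x)$ be the number of poles in the right half-plane.

**Lemma 6.** *For each code, the functions $\nu_K$ on $X\setminus E$ span a space of dimension at most $C_\eta d$.*

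**Proof.** Fix a controller $K'$ with the given code, and let $K$ be another. Join their plots by a straight segment at each frequency where two of the frequency ranges meet. At frequency one, the two constructions use the same segment, up to a fixed rotation and reflection. At negative frequencies use complex conjugates.

The segments divide the difference of the two plots into closed loops. By the argument principle, $\nu_K-\nu_{K'}$ is a constant plus an integer combination of the winding numbers of $w-\phi_x(j\omega)$ along these loops, and of their counterparts for $\tilde\phi$.

Consider the loop over $[-\omega_0,\omega_0]$. Its joining segments lie outside the range of all plants, or over a column containing an exceptional value. So the loop misses the curve of every plant in a cell that is neither hit nor in a bad column. Its winding number is constant on each such cell, and therefore lies in the span of the cell indicators.

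The loop over $[\omega_0,1]$ lies in $\bigcup\mathcal F$, by convexity and the choice of code. The curve of each $x\notin E$ misses this union. Choose a point in each member of $\mathcal F$, and join it by segments to points chosen in its nonempty intersections with other members. Every loop in this finite union of convex polyhedra is homotopic within the union to a loop made of these segments. Its winding number therefore lies in the span of the argument increments along the segments. There are at most $C_\eta d$ of these functions, and they depend only on the code.

The same reasoning applies to $(\tilde\phi,\tilde R)$. □

**Proof of Theorem 4.** Put

$$U^-:=V\cup\{x\notin E:\nu_K(x)>0\},\qquad U^+:=U^-\cup E.$$

By (6.4), these sets enclose $U(K)$ and differ in probability by $O(\eta)$. By Lemma 6, the count of codes and (F3), the collection of all of them has VC-dimension at most $C_\eta d$. Choose $\eta$ small in terms of $\varepsilon$. □

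## 7. Sample complexity considerations

We now combine the bounds and compare them with those available from the VC-dimension.

**Proof of Theorem 1.** Suppose the family is aligned. The upper bound follows from (F1) and (F2). For the lower bound, choose $t$ with $1-e^{-t/(16n)}>\varepsilon$, and let $m:=\lfloor k\ln k/t\rfloor$. For large $k$ we have $k\ge tm/\ln m$. Theorem 2(ii) gives $q(m,\varepsilon;\mathcal G_k)\to1$, so $m_0>m$ for large $k$.

Suppose the family is not aligned. Theorem 2(i) gives $m_0=\Omega(k)$. Apply Theorem 4 with $\varepsilon/2$. If all empirical frequencies on $\mathcal C$ are accurate to within $\varepsilon/2$, then all those on $\mathcal G_k$ are accurate to within $\varepsilon$. By (F1), $O(k)$ samples suffice. □

**Corollary 1.** *Suppose the interval plant is stable and some two of the exponents $i_\nu$ have the same parity. This holds in particular if $N\ge3$. Then $\text{VC-dim}(\mathcal G_k)=\Theta(k\ln k)$. Moreover, any $[0,1]$-valued cost that equals one exactly on unstable loops has P-dimension $\Omega(k\ln k)$ over $\mathcal K_k$.*

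**Remarks.** The last statement covers the $H_\infty$ and $H_2$ costs of Vidyasagar (2001), with a stable weight that is proper or strictly proper, respectively. Thus Theorems 4–6 of that paper have the correct order in $k$, already for second-order plants.

**Proof.** Freeze all other coefficients. The resulting subfamily is aligned, so $q(m,\frac12;\mathcal G_k)\to1$ for some $m=\Theta(k\ln k)$. By (F1), its VC-dimension is at least a constant multiple of $m$. The upper bound is (F2). A shattered set is P-shattered by taking all thresholds equal to one. □

In particular, let all denominator coefficients of a stable interval plant of order $n\ge2$ be uncertain. The proof of Corollary 1 exhibits a distribution, with all but two coefficients frozen, that requires $\Omega(k\ln k)$ samples. By Theorem 4, every fixed distribution with a density requires only $O(k)$. Hence no distribution-free inequality can give the correct order for the uniform distribution on this family.

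## 8. Conclusions

For stable interval plants with a fixed numerator and the uniform distribution, the growth of the sample complexity with the controller order has been determined up to a constant factor. The logarithm is necessary exactly when the two lowest or the two highest uncertain powers have the same parity.

The lower bounds concern uniform convergence, and any guarantee that must cover every minimizer of $\hat f$. They do not apply to every design algorithm. For example, they do not affect selection from a short list of controllers drawn independently of the plants.

The constant in the linear upper bound comes from a compactness argument and has not been estimated. The sharp dependence on $\varepsilon$, uncertain numerators and multivariable plants are not treated here.

## References

Alamo, T., Tempo, R., & Camacho, E. F. (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, *54*, 2545–2559.

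Binyamini, G., & Novikov, D. (2019). Complex cellular structures. *Annals of Mathematics*, *190*, 145–248.

Calafiore, G. C., & Campi, M. C. (2006). The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, *51*, 742–753.

Chamanbaz, M., Dabbene, F., Tempo, R., Venkataramanan, V., & Wang, Q.-G. (2014). A statistical learning theory approach for uncertain linear and bilinear matrix inequalities. *Automatica*, *50*, 1617–1625.

Csikós, M., Kupavskii, A., & Mustafa, N. H. (2018). Optimal bounds on the VC-dimension. arXiv:1807.07924.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, *6*, 899–929.

Eisenstat, D., & Angluin, D. (2007). The VC dimension of $k$-fold union. *Information Processing Letters*, *101*, 181–184.

Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, *38*, 293–306.

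Hagelstein, P., & Parissis, I. (2014). Solyanik estimates in harmonic analysis. In *Special functions, partial differential equations, and harmonic analysis*. Cham: Springer.

Koltchinskii, V., Abdallah, C. T., Ariola, M., Dorato, P., & Panchenko, D. (2000). Improved sample complexity estimates for statistical learning control of uncertain systems. *IEEE Transactions on Automatic Control*, *45*, 2383–2388.

Lee, S.-Y., & Makarov, N. G. (2016). Topology of quadrature domains. *Journal of the American Mathematical Society*, *29*, 333–369.

Miranda, C. (1935). Sur un nouveau critère de normalité pour les familles de fonctions holomorphes. *Bulletin de la Société Mathématique de France*, *63*, 185–196.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*, 145–147.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, *16*, 264–280.

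Vidyasagar, M. (2001). Randomized algorithms for robust controller synthesis using statistical learning theory. *Automatica*, *37*, 1515–1528.

Vidyasagar, M., & Blondel, V. D. (2001). Probabilistic solutions to some NP-hard matrix problems. *Automatica*, *37*, 1397–1405.
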